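\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\mathrm{ReLU}}

\title{On Limitation of Piecewise-Linear RNNs for Filtering HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Neural Networks (RNNs) are often regarded as the natural architecture for Hidden Markov Models (HMMs). Hu, Liu and Jin (2024) proved that a ReLU RNN of constant width tracks a deterministic HMM exactly. They also proved that a Transformer of constant width and depth $O(\log T)$ tracks a stochastic HMM with positive parameters for $T$ steps with error $O(e^{-T})$. We show that the first result has no stochastic counterpart. For almost every HMM with $n\ge2$ states and $m\ge2$ observations, a ReLU RNN with a bounded number of layers needs $\Omega((T/\log^2T)^{1-1/n})$ neurons to reach error $O(e^{-T})$. This holds for the expected error, with arbitrary real weights and exact arithmetic. At this accuracy the RNN has exponentially more parameters than the Transformer. The bound applies to a larger class of switching affine recurrences, and in that class the exponent $1-1/n$ is exact. For single-layer ReLU RNNs, we show that $O(T^{1+\delta})$ neurons suffice for every $\delta>0$. Our main tool is a small-ball inequality for analytic functions of the belief state.
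\end{abstract}

\section{Introduction}

The belief state of an HMM is defined by a recursion, so one expects a recurrent network to compute it cheaply. \citet{hu2024} gave substantial evidence for this view: ReLU RNNs matched or outperformed Transformers on every HMM in their experiments. Their theory covers three of the four combinations of model and architecture. For deterministic HMMs, and for products of orthogonal matrices, an RNN of width $O(nm)$ is exact at every length (their Theorem 5.1), and a Transformer of logarithmic depth is accurate (Theorem 5.2). For stochastic HMMs with positive parameters, a Transformer followed by an MLP, of constant width and total depth $O(\log T)$, has error $O(e^{-T})$ on sequences of length $T$ (Theorem 5.3).

The remaining combination, RNNs on stochastic HMMs, raises three questions.
\begin{enumerate}
\item Can a ReLU RNN of fixed width approximate the belief state arbitrarily well?
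\item If not, how fast must its width grow with the accuracy?
\item Does it keep its advantage over the Transformer?
\end{enumerate}

The usual lower bound methods do not answer these questions. Memory is not scarce, since one real neuron can store the whole history. Nor can one argue that ReLU networks approximate the Bayes update poorly. The input is a discrete token, and the network may represent the past in any way it likes, including by precomputed nonlinear features of the belief. Our answers are as follows. The HMM is fixed, and all constants may depend on it.

\begin{enumerate}
\item Fixed width fails for almost every HMM. With a bounded number of layers and $d$ neurons, the expected error at some time $O(d\log^2d)$ is at least $\exp(-O(d^{n/(n-1)}\log^2d))$ (Theorem~\ref{thm:lower}). This covers belief state inference with a linear or softmax readout, and next-observation prediction with a softmax readout.

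\item Put $p=\log(1/\varepsilon)$, and require error $\varepsilon$ at all times.
\begin{itemize}
\item For \emph{switching RNNs}, which choose an affine update by threshold tests and include ReLU RNNs, the optimal width is $p^{1-1/n}$ up to a factor $O(\log^2p)$, for almost every HMM (Theorems~\ref{thm:lower} and~\ref{thm:switch}). The exponent depends only on the number of states. In particular, it does not depend on the dimension of the fractal set of reachable beliefs.
\item For belief state inference by single-layer ReLU RNNs with a linear readout, width $p^{1+o(1)}$ suffices (Theorem~\ref{thm:relu}). Their exponent therefore lies between $1-1/n$ and $1$.
\end{itemize}

\item At error $e^{-T}$ the advantage is reversed. A Transformer needs $O(\log T)$ parameters, even with ReLU feed-forward layers, whereas a ReLU RNN with a bounded number of layers needs at least $T^{1-1/n-o(1)}$ neurons (Corollary~\ref{cor:sep}).
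\end{enumerate}

These results concern high accuracy. They do not conflict with the experiments of \citet{hu2024}, which use error thresholds of $0.05$ and $0.1$.

\subsection{Related work}

Several separations between Transformers and RNNs are known for retrieval and copying \citep{jelassi2024,bhattamishra2024}. They bound the number of bits in the recurrent state. The closest such result for HMMs is due to \citet{feng2026}, who show that $O(\log(1/\varepsilon))$ bits suffice to predict a positive HMM and that this is optimal for nondegenerate two-state models. At $\varepsilon=e^{-T}$, that many bits fit in a single neuron of the precision used by \citet{hu2024}, so no bound on width follows. \citet{bishop2023} prove universal approximation of Bayesian filters by RNNs. \citet{abadie2026} let a ReLU RNN trade running time for accuracy on a static input, which a filter cannot do. We know of no earlier width lower bound for real-valued ReLU RNNs that grows with the accuracy and holds for almost every finite HMM.

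Our argument combines two older ideas. One is to count sign patterns, as in work on real-time analog recognizers \citep{moore1998} and on VC dimension \citep{bartlett1998}. The other is the Hankel rank bound for linear recurrences \citep{carlyle1971}, of which \citet{song2026} uses a singular value version. For feed-forward ReLU networks with continuous inputs, counting linear pieces gives $\Omega(\log(1/\varepsilon))$ neurons \citep{liang2017,yarotsky2017}.

Our small-ball inequality is of Remez type; see \citet{brudnyi2013} for background. Non-concentration near subvarieties is known for self-similar measures \citep{kleinbock2004,benard2025}. \citet{feng2026} prove a small-ball estimate for two-state filters by reading the history backwards in blocks, as we also do. We need to handle maps that contract different directions at different rates, with a loss that is linear in the degree. For this we use the analyticity of Lelong level sets \citep{siu1974}, in the spirit of \citet{bombieri1970}. The upper bounds use Carleman linearization \citep{carleman1932}, Chinese remaindering \citep{beame1986} and high-order Newton iteration \citep{reif1990}.

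\section{Preliminaries}

\subsection{Sequential Models}

An HMM has $n\ge2$ states, $m\ge2$ observations, a column-stochastic transition matrix $\bP$, emission probabilities $\bO(o\mid s)$, and an arbitrary initial distribution $b_0$ in the probability simplex $\Delta\subset\R^n$. It is \emph{positive} if all entries of $\bP$ and $\bO$ are positive. Put $A_o=\mathrm{diag}(\bO(o\mid\cdot))\bP$. We consider two tasks.
\begin{itemize}
\item \emph{Belief state inference:} after reading $o_1,\dots,o_t$, output $b_t=A_{o_t}b_{t-1}/\ip{\one}{A_{o_t}b_{t-1}}$.
\item \emph{Next-observation prediction:} output $(\ip{\one}{A_ob_t})_{o\le m}$.
\end{itemize}
Here $\ip{a}{z}=\sum_sa_sz_s$, also for complex vectors. The \emph{error} $\mathrm{err}_t$ is the $\ell_\infty$ distance between the output and the target at time $t\ge1$. Expectations are over observations drawn from the HMM. Unmarked norms are Euclidean. The letters $C,c$ denote positive constants that depend only on $(\bP,\bO)$ and may change from line to line.

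\subsection{Neural Network Models}

\paragraph{ReLU RNN.} A single-layer ReLU RNN of width $d$ computes $h_t=\relu(W_1e_{o_t}+W_2h_{t-1}+a)\in\R^d$ from a fixed $h_0$. A \emph{linear readout} is an affine function of $h_t$. A \emph{softmax readout} is the softmax of such a function. Weights are arbitrary reals and arithmetic is exact.

\paragraph{Switching RNN.} A \emph{round} on the observation $o$ is a map
\[
h\longmapsto M_{o,\sigma}h+a_{o,\sigma},\qquad \sigma=\big(\one[f_{o,i}(h)>0]\big)_{i\le d},
\]
on $\R^d$. The tests $f_{o,i}$ are affine, and the matrices $M_{o,\sigma}$ and vectors $a_{o,\sigma}$ are arbitrary. A \emph{switching RNN} of width $d$ and depth $L$ applies $L$ rounds per observation, each with its own parameters, and then a linear or softmax readout.

A ReLU RNN with $L$ layers and $d$ neurons in total is a switching RNN of width $d$ and depth $L$: each round updates one layer. Layers of a ReLU decoder can be counted in the same way. The class also contains the linear recurrences whose matrices depend on the current token.

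\paragraph{Transformer.} We use the causal softmax Transformer from the theoretical part of \citet{hu2024}. It has a start token at position $0$, the positional encoding $(\sin\frac{\pi t}{4T},\cos\frac{\pi t}{4T},1)$, residual connections, and no layer normalization.

\section{Model}

Some stochastic HMMs are easy. For example, if $\bP$ has rank one, then $b_t$ depends only on $o_t$. The following conditions exclude such coincidences.

\begin{definition}
A positive HMM is \emph{generic} if, for some numbering of the observations:
\begin{itemize}
\item[(G1)] $\bP$ is invertible;
\item[(G2)] the $n$ ratios $\bO(1\mid s)/\bO(2\mid s)$ are distinct;
\item[(G3)] the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_1$ satisfy $\prod_i\lambda_i^{\alpha_i}\ne1$ for every nonzero $\alpha\in\mathbb Z^n$ with $\sum_i\alpha_i=0$;
\item[(G4)] no eigenvector of $A_1$ has coordinate sum zero.
\end{itemize}
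\end{definition}

\begin{proposition}
For all $n,m\ge2$, Lebesgue-almost every $(\bP,\bO)$ is generic. A positive two-state HMM is generic unless its two transition distributions coincide or its two emission distributions coincide.
\end{proposition}

\begin{proof}
Each condition follows from the nonvanishing of countably many polynomials in $(\bP,\bO)$. For (G3), write $\alpha=\alpha^+-\alpha^-$ and multiply $\lambda^{\alpha^+}-\lambda^{\alpha^-}$ over all orderings of the eigenvalues. For (G4), use $\det[\one,A_1^\top\one,\dots,(A_1^\top)^{n-1}\one]$. None of these polynomials vanishes identically. Indeed, take $\bP=I$, let the $\bO(1\mid s)$ be reciprocals of distinct primes, and divide the remaining emission probability equally.

For $n=2$, condition (G1) says that the transition distributions differ. It implies (G3), since $0<|\lambda_2|<\lambda_1$. If the emission distributions differ, number the observations so that $1$ is more likely in the first state and $2$ in the second. This gives (G2). It also gives (G4), because $(1,-1)^\top$ is an eigenvector of $\bP$ but not of $\mathrm{diag}(\bO(1\mid\cdot))$.
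\end{proof}

In particular, a random HMM whose parameters have a density is generic with probability one.

\section{The Expressiveness Power of RNN and Transformer}

\subsection{RNN: Lower Bound}

\begin{theorem}\label{thm:lower}
For every generic HMM there is a constant $C$ with the following property. Consider a switching RNN of width $d\ge2$ and depth $L$, whose parameters may vary with time. Suppose it performs belief state inference with a linear or softmax readout, or next-observation prediction with a softmax readout. Then for every $t\ge CLd\log^2d$,
\[
\max_{t<t'\le t+C\log d}\ \mathbb E[\mathrm{err}_{t'}]\ \ge\ \exp\!\big(-CL\,d^{\,n/(n-1)}\log^2d\big).
\]
\end{theorem}

The proof rests on a property of the HMM alone. Let $H=\{z\in\mathbb C^n:\ip\one z=1\}$. Let $\kappa$ be the ratio of the largest to the smallest entry among all the $A_o$, and put $\eta=1/(8n\kappa^2)$. Let $U\subset\Omega$ be the open neighborhoods of $\Delta$ in $H$ of radii $\eta$ and $2\eta$.

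\begin{theorem}[Small-ball inequality]\label{thm:ball}
For every generic HMM there is a constant $C$ with the following property. Let $J\ge2$, and let $g$ be holomorphic on $\Omega$ with $|g|\le1$ and $\sup_U|g|\ge e^{-J}$. Then
\[
\Pr\big[\,|g(b_t)|<e^{-CJ\tau}\big]\le e^{-\tau}\qquad\text{whenever }\log J\le\tau\le t/C.
\]
\end{theorem}

A suitably scaled polynomial of degree $j$ has $J=O(j)$. The linear dependence on $J$ is what gives the exact exponent in Theorem~\ref{thm:lower}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
The state $h_t$ must be ready for every continuation of length $O(\log d)$. Collect the outputs on all these continuations into one vector, before any softmax. This vector is a piecewise affine function of $h_t$ with $e^{\tau}$ pieces, where $\tau=O(Ld\log^2d)$. It therefore lies in one of $e^\tau$ affine subspaces of dimension at most $d$, however $h_t$ encodes the past.

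The correct vector is an analytic function of $b_t$. We show that its Taylor coefficients of order at most $j=O(d^{1/(n-1)})$ span more than $d$ dimensions, with singular values at least $e^{-O(j)}$. Hence, if it is close to one of the subspaces, an analytic function with $J=O(j)$ is small at $b_t$. Theorem~\ref{thm:ball} and a union bound give distance $e^{-O(j\tau)}$. The full proofs of both theorems are in Appendices~\ref{app:ball} and~\ref{app:lower}.
\end{proof}

\subsection{RNN: Upper Bounds}

The exponent in Theorem~\ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:switch}
For every positive HMM, either task, either readout and every $0<\varepsilon\le1/2$, there is a switching RNN of depth $1$ and width $O((\log(1/\varepsilon))^{1-1/n})$ with error at most $\varepsilon$ at all times and on all sequences. Its parameters do not vary with time.
\end{theorem}

\begin{proof}[Proof Sketch]
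The last $q$ observations locate $b_t$ to within $e^{-cq}$. The network stores them, together with the monomials of degree at most $j$ in the remaining displacement. Given the stored observations, these monomials evolve linearly up to an error $e^{-cqj}$. The width is $O(q+j^{n-1})$. See Appendix~\ref{app:switch}.
\end{proof}

This construction uses a different matrix for each of exponentially many patterns, which a ReLU RNN cannot do. For the architecture of \citet{hu2024} we prove a slightly weaker bound.

\begin{theorem}\label{thm:relu}
For every positive HMM, every $\delta>0$ and every $0<\varepsilon\le1/2$, there is a single-layer ReLU RNN with a linear readout and width $O_\delta((\log(1/\varepsilon))^{1+\delta})$ that computes the belief state with error at most $\varepsilon$ at all times and on all sequences.
\end{theorem}

\begin{proof}[Proof Sketch]
Store the belief in binary. A block of Bayes updates can be computed by a network of nearly linear size whose depth $k-1$ depends only on $\delta$. The RNN evaluates one layer of it per step. To hide the delay, it does so for all $m^k$ possible futures and then selects the one that occurred. See Appendix~\ref{app:relu}.
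\end{proof}

\subsection{Transformer}

Theorem 5.3 of \citet{hu2024} uses GeLU units to multiply. The following variant of their construction uses attention instead, so the comparison does not depend on giving the two networks different activations. It is proved in Appendix~\ref{app:tf}.

\begin{proposition}\label{prop:tf}
For every positive HMM and $T\ge2$, there is a Transformer with real weights, ReLU feed-forward layers, $O(1)$ width and heads, and depth $O(\log T)$ that computes $b_1,\dots,b_T$ with error at most $e^{-T}$ on all sequences.
\end{proposition}

\begin{corollary}\label{cor:sep}
Fix a generic HMM and a number $L$. Consider belief state inference with expected error $O(e^{-T})$ at all times up to $T$. A Transformer achieves this with $O(\log T)$ parameters. A ReLU RNN with $L$ layers needs $\Omega((T/\log^2T)^{1-1/n})$ neurons.
\end{corollary}

\begin{proof}
The first claim is Proposition~\ref{prop:tf}. Suppose that $CLd^{n/(n-1)}\log^2d\le T/4$, with $C$ from Theorem~\ref{thm:lower}. For large $T$, that theorem gives expected error at least $e^{-T/4}$ at some time before $T$, a contradiction.
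\end{proof}

\begin{remark}[Why piecewise linearity matters]\label{rem:smooth}
For two states, the log-odds satisfy $x_t=\mathrm{sp}(x_{t-1}+a)-\mathrm{sp}(x_{t-1}+a')+a_{o_t}$ for suitable constants, where $\mathrm{sp}(x)=\log(1+e^x)$. Since $x=\mathrm{sp}(x)-\mathrm{sp}(-x)$, four softplus neurons and a softmax readout are exact. Thus Theorem~\ref{thm:lower} does not extend to all smooth activations.
\end{remark}

\section{Conclusion and Discussion}

The constant-width ReLU RNN for deterministic HMMs does not extend to generic stochastic ones. The obstacle is that the network must have a normalized answer ready for every short continuation. For switching RNNs of bounded depth, this costs width $(\log(1/\varepsilon))^{1-1/n}$ up to powers of $\log\log(1/\varepsilon)$.

Two questions remain open. For single-layer ReLU RNNs and fixed $n$, we have located the exponent only within $[1-1/n,1]$. We also do not know how the constant in Theorem~\ref{thm:lower} depends on the HMM, since it comes from a compactness argument.

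\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2026)]{abadie2026} V.~Abadie, C.~Hutter, and H.~B\"olcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
\bibitem[Bartlett et~al.(1998)]{bartlett1998} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem[Beame et~al.(1986)]{beame1986} P.~Beame, S.~Cook, and H.~J. Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.}, 15, 1986.
\bibitem[B\'enard et~al.(2025)]{benard2025} T.~B\'enard, W.~He, and H.~Zhang. Khintchine dichotomy and Schmidt estimates for self-similar measures on $\R^d$. arXiv:2508.09076, 2025.
\bibitem[Bhattamishra et~al.(2024)]{bhattamishra2024} S.~Bhattamishra, M.~Hahn, P.~Blunsom, and V.~Kanade. Separations in the representational capabilities of transformers and recurrent architectures. \emph{NeurIPS}, 2024.
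\bibitem[Birkhoff(1957)]{birkhoff1957} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.
\bibitem[Bishop and Bonilla(2023)]{bishop2023} A.~N. Bishop and E.~V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. \emph{AISTATS}, 2023. arXiv:2211.00335.
\bibitem[Bombieri(1970)]{bombieri1970} E.~Bombieri. Algebraic values of meromorphic maps. \emph{Invent. Math.}, 10, 1970.
\bibitem[Brudnyi and Yomdin(2013)]{brudnyi2013} A.~Brudnyi and Y.~Yomdin. Norming sets and related Remez-type inequalities. arXiv:1312.6050, 2013.
\bibitem[Carleman(1932)]{carleman1932} T.~Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.}, 59, 1932.
\bibitem[Carlyle and Paz(1971)]{carlyle1971} J.~Carlyle and A.~Paz. Realizations by stochastic finite automata. \emph{J. Comput. Syst. Sci.}, 5, 1971.
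\bibitem[Feng and Meng(2026)]{feng2026} P.~Feng and C.~Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
\bibitem[Hesse et~al.(2002)]{hesse2002} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem[H\"ormander(1994)]{hormander1994} L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem[Hu et~al.(2024)]{hu2024} J.~Hu, Q.~Liu, and C.~Jin. On limitation of Transformer for learning HMMs. arXiv:2406.04089, 2024.
\bibitem[Jelassi et~al.(2024)]{jelassi2024} S.~Jelassi, D.~Brandfonbrener, S.~Kakade, and E.~Malach. Repeat after me: Transformers are better than state space models at copying. \emph{ICML}, 2024.
\bibitem[Kleinbock et~al.(2004)]{kleinbock2004} D.~Kleinbock, E.~Lindenstrauss, and B.~Weiss. On fractal measures and Diophantine approximation. \emph{Selecta Math.}, 10, 2004.
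\bibitem[Liang and Srikant(2017)]{liang2017} S.~Liang and R.~Srikant. Why deep neural networks for function approximation? \emph{ICLR}, 2017.
\bibitem[Moore(1998)]{moore1998} C.~Moore. Dynamical recognizers: real-time language recognition by analog computers. \emph{Theoret. Comput. Sci.}, 201, 1998.
\bibitem[Reif and Tate(1990)]{reif1990} J.~Reif and S.~Tate. Optimal size integer division circuits. \emph{SIAM J. Comput.}, 19, 1990.
\bibitem[Siu(1974)]{siu1974} Y.-T. Siu. Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. \emph{Invent. Math.}, 27, 1974.
\bibitem[Song(2026)]{song2026} Y.~Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem[Yarotsky(2017)]{yarotsky2017} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}

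\appendix

\section{Technical Lemmas}

In this section the HMM is generic, and $(B_o)$ is either of the families $(A_o)$ and $(A_o^\top)$. For a word $v=v_1\cdots v_l$, put
\[
B_v=B_{v_1}\cdots B_{v_l},\qquad \Phi_v(z)=\frac{B_vz}{\ip\one{B_vz}},
\]
so that $\Phi_{uv}=\Phi_u\circ\Phi_v$. For the first family, $b_t=\Phi_{o_t\cdots o_1}(b_0)$. If $v$ is nonempty, every point of $\Phi_v(\Delta)$ has all coordinates at least $1/(n\kappa)$. Let $r=n-1$, let $\bar b=\one/n$, and let $\ball$ be the open unit ball of $H_0=\{z\in\mathbb C^n:\ip\one z=0\}$.

\subsection{Geometry of the Belief Update}

We use the theorem of \citet{birkhoff1957}: a positive matrix maps $\Delta$ to a set of finite diameter in the Hilbert metric $\max_{s,s'}\log(x_sy_{s'}/(x_{s'}y_s))$, and it contracts that metric by a factor less than $1$. Hence $\operatorname{diam}\Phi_v(\Delta)\le C\rho^{|v|}$ for a constant $\rho\in(0,1)$.

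\begin{lemma}\label{lem:geom}
For nonempty $v$, the map $\Phi_v$ is holomorphic on $\Omega$. Let $x\in\Delta$, let $y=\Phi_v(x)$, and let $K:H_0\to H_0$ be the derivative of $\Phi_v$ at $x$. For a constant $C_0>1$,
\[
y+C_0^{-1}K\ball\subset\Phi_v(U)\subset\Phi_v(\Omega)\subset y+C_0K\ball,\qquad \|K\|\le C\rho^{|v|},\qquad\|K^{-1}\|\le C^{|v|}.
\]
All statements except the bound on $K^{-1}$ hold for every positive HMM.
\end{lemma}

\begin{proof}
Put $B=B_v/\ip\one{B_vx}$ and $a=B^\top\one$. The entries of $a$ are within a factor $\kappa$ of each other, and $\ip ax=1$. So they lie in $[1/\kappa,\kappa]$, and $\operatorname{Re}\ip az\ge1/(2\kappa)$ on $\Omega$. Direct computation gives
\[
\Phi_v(x+\xi)=y+\frac{K\xi}{1+\ip a\xi},\qquad K\xi=B\xi-\ip a\xi y=\sum_sa_s\xi_s(\Phi_v(e_s)-y).
\]
The map $\xi\mapsto\xi/(1+\ip a\xi)$ has inverse $\xi\mapsto\xi/(1-\ip a\xi)$, which gives the inclusions. The bound on $K$ follows from Birkhoff's theorem. Finally, $K^{-1}\omega=B^{-1}\omega-\ip\one{B^{-1}\omega}x$, and $\|B^{-1}\|\le C^{|v|}$ by (G1).
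\end{proof}

We may therefore fix $\theta\in(0,\eta/2)$ and a sufficiently large integer $k_0$ such that
\begin{equation}\label{eq:geom}
y+\theta^{|v|}\ball\subset y+C_0^{-1}K\ball\subset\Phi_v(U)\quad(|v|\ge1),\qquad \Phi_v(\Omega)\subset U\quad(|v|\ge k_0).
\end{equation}

Let $X=\bigcap_l\bigcup_{|v|=l}\Phi_v(\Delta)$. This set is compact and satisfies $X=\bigcup_o\Phi_o(X)$. It contains the normalized Perron vector $x_*$ of $B_1$.

By (G3), the eigenvalues of $B_1$ are distinct. Let $\lambda_1$ be the Perron eigenvalue, and let $\phi_1,\dots,\phi_n$ be left eigenvectors, with $\phi_1>0$. For $1\le i\le r$, put
\[
\zeta_i(z)=\frac{\ip{\phi_{i+1}}z}{\ip{\phi_1}z},\qquad \mu_i=\frac{\lambda_{i+1}}{\lambda_1}.
\]
The $\zeta_i$ are defined on $\Delta$ and form holomorphic coordinates centered at $x_*$. They satisfy $\zeta_i\circ\Phi_1=\mu_i\zeta_i$, with $0<|\mu_i|<1$. By (G3), the numbers $\mu^\alpha$ for $\alpha\in\mathbb N^r$ are distinct.

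\begin{lemma}\label{lem:dense}
A holomorphic function on a ball about $x_*$ in $H$ that vanishes at all points of $X$ in that ball is zero.
\end{lemma}

\begin{proof}
Write the function as $\sum_\alpha g_\alpha\zeta^\alpha$, and let $x\in X$. Evaluating at $\Phi_1^l(x)$ gives $\sum_\alpha g_\alpha\zeta(x)^\alpha(\mu^\alpha)^l=0$ for all $l\ge l_0$, with absolute convergence. The meromorphic function
\[
\omega\longmapsto\sum_\alpha\frac{g_\alpha\zeta(x)^\alpha(\mu^\alpha)^{l_0}}{1-\mu^\alpha\omega}
\]
on $\mathbb C$ therefore vanishes near $0$, and hence everywhere. Its terms have distinct poles, so $g_\alpha\zeta(x)^\alpha=0$ for all $\alpha$.

Suppose that some $g_\alpha\ne0$. Then $X$ is covered by the finitely many hyperplanes $\ip{\phi_i}z=0$. One of them contains a nonempty relatively open subset of $X$, and hence some $\Phi_v(X)$. Since $B_v$ is invertible, the linear span of $X$ is a proper subspace. This subspace is invariant under all $B_o$ and their inverses. It is thus invariant under $A_1A_2^{-1}=(A_2^\top)^{-1}A_1^\top$, which by (G2) is diagonal with distinct entries. So it is a proper coordinate subspace, contradicting $x_*>0$.
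\end{proof}

\subsection{Growth of Plurisubharmonic Functions}

Let $\mathcal P$ be the set of plurisubharmonic functions on $\Omega$ that are bounded above and not identically $-\infty$. It contains $\log\|g\|$ for every bounded, nonzero, vector-valued holomorphic $g$. We use three facts. The first two are standard \citep[Chapters 3 and 4]{hormander1994}, and the third is due to \citet{siu1974}.
\begin{itemize}
\item[(F1)] For $\chi\in\mathcal P$ and a linear map $K$, the supremum of $\chi$ on $y+e^\sigma K\ball$ is convex in $\sigma$, as long as this set lies in $\Omega$.
\item[(F2)] A sequence $\chi_l\in\mathcal P$ with $\chi_l\le0$ and $\sup_U\chi_l\ge-1$ has a subsequence converging in $L^1_{\rm loc}$ to some $\chi\in\mathcal P$. A constant upper bound that holds on an open set for all large $l$ also holds there for $\chi$.
\item[(F3)] Let $\nu(x)=\lim_{a\to0}(\sup_{x+a\ball}\chi)/\log a$ be the Lelong number of $\chi\in\mathcal P$. For every $c>0$, the set $\{\nu\ge c\}$ is a proper analytic subset of $\Omega$.
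\end{itemize}
For $\chi\in\mathcal P$ and a word $v$ that is empty or has length at least $k_0$, define
\[
S_v=\sup_{\Phi_v(\Omega)}\chi,\qquad D_v=S_v-\sup_{\Phi_v(U)}\chi.
\]
One may think of $D_v$ as the degree of $\chi$ as seen from $\Phi_v(\Omega)$. Note that $\chi\circ\Phi_u\in\mathcal P$ for $|u|\ge k_0$, and that its quantities $S_v,D_v$ are the quantities $S_{uv},D_{uv}$ of $\chi$.

\begin{lemma}\label{lem:growth}
There is a constant $C_1\ge1$ such that, for all $\chi\in\mathcal P$ and $|v|\ge k_0$,
\[
S_v\ge S_\emptyset-C_1|v|D_\emptyset\qquad\text{and}\qquad D_v\le C_1D_\emptyset.
\]
\end{lemma}

\begin{proof}
If $D_\emptyset=0$, then $\chi$ is constant by the maximum principle. Otherwise normalize so that $S_\emptyset=0$ and $D_\emptyset=1$.

By (F2) and compactness of $\Delta$, the supremum of $\chi$ on $y+(\eta/2)\ball$ is at least $-C$, uniformly in $\chi$ and $y\in\Delta$. Indeed, otherwise some limit in $\mathcal P$ would be $-\infty$ on a ball. Since $\chi\le0$ on $y+\eta\ball$, (F1) shows that the supremum on $y+\theta^{|v|}\ball$ is at least $-C|v|$. With \eqref{eq:geom}, this gives the first claim.

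Take $y,K$ as in Lemma~\ref{lem:geom}, and let $f(\sigma)$ be the supremum of $\chi$ on $y+e^\sigma K\ball$. Put $\sigma_0=\log C_0$. We have just shown that $f(-\sigma_0)\ge-C|v|$. Since $\|K\|\le C\rho^{|v|}$ and $k_0$ is large, $f$ is defined and nonpositive up to some $\sigma_1\ge\max(\sigma_0,c|v|)$. Convexity gives
\[
D_v\le f(\sigma_0)-f(-\sigma_0)\le\frac{2\sigma_0}{\sigma_1+\sigma_0}\,C|v|\le C_1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halve}
There is a constant $k_1\ge k_0$ such that every $\chi\in\mathcal P$ has a word $v$ of length $k_1$ with $D_v\le D_\emptyset/(2C_1)$.
\end{lemma}

\begin{proof}
Normalize as before and put $\delta=1/(2C_1^2)$. It suffices to find $l$, independent of $\chi$, such that $D_v\le\delta$ for some $v$ with $k_0\le|v|\le l$. We can then extend $v$ arbitrarily to length $k_1=l+k_0$ and apply Lemma~\ref{lem:growth} to $\chi\circ\Phi_v$.

Suppose instead that for every $l$ some normalized $\chi_l$ has $D_v>\delta$ for all $v$ with $k_0\le|v|\le l$. By \eqref{eq:geom}, $S_{vv'}\le S_v-D_v$ when $|v'|=k_0$. Hence $\chi_l\le-(i-1)\delta$ on $\Phi_v(\Omega)$ whenever $|v|=ik_0\le l$.

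Let $\chi$ be a limit given by (F2). For every $i$, each $x\in X$ lies in $\Phi_v(\Delta)$ for some $v$ of length $ik_0$. So $\chi\le-(i-1)\delta$ on $x+\theta^{ik_0}\ball$. It follows that $\nu(x)\ge\delta/(k_0\log(1/\theta))$ for all $x\in X$. By (F3), $X$ lies in a proper analytic subset of $\Omega$, which contradicts Lemma~\ref{lem:dense}.
\end{proof}

For each $\chi$ we fix one such word and call it the \emph{reducing word} of $\chi$.

\begin{lemma}\label{lem:flat}
Let $g$ be a bounded nonzero holomorphic map on $\Omega$ with at most $n$ components, and let $\chi=\log\|g\|$.
\begin{itemize}
\item[(a)] There is a constant $\delta_0\in(0,1]$ such that $D_v\le\delta_0$ implies $\|g\|\ge e^{S_v}/2$ on $\Phi_v(U)$.
\item[(b)] Suppose that $\|g\|\le e^J$ on $\Omega$ and $\sup_U\|g\|\ge e^{-J}$, where $J\ge2$. Then some word $v$ with $k_0\le|v|\le C\log J$ has $D_v\le\delta_0$ and $S_v\ge-CJ$.
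\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise there are holomorphic maps $G_l$, of the form $e^{-S_v}g\circ\Phi_v$, with $\|G_l\|\le1$ on $\Omega$, $\sup_U\|G_l\|\to1$ and $\inf_U\|G_l\|\le1/2$. By Montel's theorem, a subsequence converges locally uniformly. The norm of the limit attains its maximum $1$ in $\overline U\subset\Omega$ and is not constant. This contradicts the maximum principle.

(b) Let $w_0$ be empty. Obtain $w_{i+1}$ from $w_i$ by appending the reducing word of $\chi\circ\Phi_{w_i}$. Then $D_{w_i}\le2^{1-i}J$, and Lemma~\ref{lem:growth} gives $S_{w_{i+1}}\ge S_{w_i}-C_1k_12^{1-i}J$. Stop at $i=\lceil\log_2(2J/\delta_0)\rceil$ and sum the losses.
\end{proof}

\subsection{Short Continuations Span Many Dimensions}

From now on, $\Phi_v$ refers to the family $(A_o)$ and $\Psi_v$ to the family $(A_o^\top)$. If the belief is $b$ and the observations $w=w_1\cdots w_l$ follow, the new belief is proportional to $A_{[w]}b$, where $A_{[w]}=A_{w_l}\cdots A_{w_1}$. Note that $\Psi_w(x)$ is proportional to $A_{[w]}^\top x$. For nonempty $w$ we define the following functions on $\Omega$.
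\begin{itemize}
\item For the linear readout, $F_w(z)=1/\ip{\Psi_w(\bar b)}z$.
\item For a softmax readout, $F_{w,s}(z)=\log\ip{\Psi_w(p_s)}z-\log\ip{\Psi_w(p_1)}z$. Here $p_s=e_s$ $(s\le n)$ for belief state inference, and $p_s=\Psi_s(\bar b)$ $(s\le m)$ for next-observation prediction.
\end{itemize}
The inner products have real part at least $1/(2n\kappa)$ on $\Omega$, so these functions are holomorphic and uniformly bounded.

\begin{lemma}\label{lem:span}
Let $d\ge2$ and $j=\lceil r(d+2)^{1/r}\rceil$. In each of the three cases, there is $k\le C\log d$ with the following property. Let $F:\Omega\to\mathbb C^N$ list the above functions for $1\le|w|\le k$. For every affine subspace $V\subset\R^N$ of dimension at most $d$, there is a holomorphic $g$ on $\Omega$ with
\[
|g|\le1,\qquad\sup_U|g|\ge e^{-Cj},\qquad \operatorname{dist}(F(b),V)\ge e^{-Cj}|g(b)|\quad(b\in\Delta).
\]
\end{lemma}

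\begin{proof}
Write $z=\bar b+\sum_{i\le r}y_i(e_i-e_n)$. For $\ell\in H$, use the affine coordinates $x_i(\ell)=n(\ell_i-\ell_n)$, so that $\ip\ell z=(1+\ip{x(\ell)}y)/n$. Let $I=\{\alpha\in\mathbb N^r:1\le|\alpha|\le j\}$. Then $|I|=\binom{j+r}r-1>d$.

For $\alpha\in I$, the coefficient of $y^\alpha$ in $1/\ip\ell z$ or in $\log\ip\ell z$ is $\gamma_\alpha x(\ell)^\alpha$, where $|\gamma_\alpha|$ equals $n|\alpha|!/\alpha!$ or $(|\alpha|-1)!/\alpha!$ respectively. Let $\Gamma\in\R^{N\times I}$ be the matrix of Taylor coefficients of $F$. We claim that, for a suitable $k\le C\log j$,
\begin{equation}\label{eq:sing}
\|\Gamma q\|\ge e^{-Cj}\quad\text{for every unit vector }q\in\R^I.
\end{equation}
Put $Q=\sum_\alpha\gamma_\alpha q_\alpha x^\alpha$. The entries of $\Gamma q$ are $Q(\Psi_w(\bar b))$ for the linear readout, and $Q(\Psi_w(p_s))-Q(\Psi_w(p_1))$ for a softmax readout. Both $Q$ and its gradient $\nabla Q$ on $H$ are bounded by $e^{Cj}$ on $\Omega$. By Cauchy's estimates, both have supremum at least $e^{-Cj}$ on $U$.

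\emph{Linear readout.} Lemma~\ref{lem:flat}, applied to $Q$ and the maps $\Psi$, gives \eqref{eq:sing}.

\emph{Softmax readout.} Let $\zeta,\mu,x_*$ refer to the maps $\Psi$. We first check that no $\zeta_i$ is constant on the points $p_s$. This is clear for $p_s=e_s$, since $\phi_{i+1}$ is not proportional to $\phi_1$. For $p_s=\Psi_s(\bar b)$, the point $\bar b$ lies in the span of the $p_s$, because $\sum_oA_o^\top\one=\one$. A common value would thus equal both $\zeta_i(\bar b)$ and $\zeta_i(p_1)=\mu_i\zeta_i(\bar b)$. This forces $\zeta_i(\bar b)=0$, contrary to (G4).

Apply Lemma~\ref{lem:flat} to $\nabla Q$. We obtain a nonempty word $u$ of length at most $C\log j$ and a number $G\ge e^{-Cj}$ such that $G/2\le\|\nabla Q\|\le G$ on $\Psi_u(U)$. Put $f=Q\circ\Psi_u$. Lemma~\ref{lem:geom} and Cauchy's estimates give $\|\nabla f\|\le CG$ on $U$ and $\|\nabla f(x_*)\|\ge GC^{-|u|}$. The expansion $f=\sum_\alpha f_\alpha\zeta^\alpha$ therefore has $|f_\alpha|\le GC^{|\alpha|}$ for $\alpha\ne0$, and $|f_{e_i}|\ge GC^{-|u|}$ for some $i$.

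Choose $s$ with $\zeta_i(p_s)\ne\zeta_i(p_1)$. For $l$ larger than a constant,
\[
E_l:=f(\Psi_1^l(p_s))-f(\Psi_1^l(p_1))=\sum_{\alpha\ne0}a_\alpha(\mu^\alpha)^l,\qquad |a_\alpha|\le GC^{|\alpha|},\quad|a_{e_i}|\ge GC^{-|u|}.
\]
Let $R(\omega)=\sum_hR_h\omega^h$ be the product of $\omega-\mu^\alpha$ over the finitely many $\alpha\ne e_i$ with $|\mu^\alpha|\ge|\mu_i|/2$. This polynomial depends only on the HMM and on $i$, and $R(\mu_i)\ne0$. Since $\sum_\alpha C^{|\alpha|}|\mu^\alpha|^{l_0}$ converges for a constant $l_0$, we have
\[
\sum_hR_hE_{l+h}=a_{e_i}R(\mu_i)\mu_i^l+O\big(G(|\mu_i|/2)^l\big)\qquad(l\ge l_0).
\]
The first term dominates when $l$ is a large constant multiple of $|u|$. So $|E_{l'}|\ge GC^{-|u|}\ge e^{-Cj}$ for some $l'\le C|u|$. This number is the entry of $\Gamma q$ indexed by $(u1^{l'},s)$, which proves \eqref{eq:sing}.

\emph{Choice of $g$.} By \eqref{eq:sing}, the range of $\Gamma$ has dimension greater than $d$. It therefore contains a unit vector $a=\Gamma q$ orthogonal to the directions of $V$, and $\|q\|\le e^{Cj}$. Since $\ip{\Gamma^\top a}q=1$, we get $\|\Gamma^\top a\|\ge e^{-Cj}$.

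Fix $v_0\in V$ and put $g_0=\ip a{F-v_0}$. Then $|g_0(b)|\le\operatorname{dist}(F(b),V)$ on $\Delta$. The entries of $\Gamma^\top a$ are Taylor coefficients of $g_0$, so $\sup_U|g_0|\ge e^{-Cj}$. Also $\sup_\Omega|g_0|\le\sup_U|g_0|+C\sqrt N$, and $N\le e^{Cj}$. The function $g=g_0/\sup_\Omega|g_0|$ has the required properties.
\end{proof}

\section{Proof of Main Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

Let $\beta=\min_{o,s}\bO(o\mid s)$. Given any set of other observations, each observation takes each value with probability at least $\beta$. This follows by conditioning further on the hidden states.

Put $\chi=\log|g|$, so that $D_\emptyset\le J$ and $S_\emptyset\ge-J$. Cut the reversed history $o_to_{t-1}\cdots o_1$ into blocks of length $k_1$. Call a block a \emph{success} if it is the reducing word of $\chi\circ\Phi_u$, where $u$ consists of all the blocks before it. Given $u$, a success has probability at least $\beta^{k_1}$.

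Let $w$ be empty or a prefix ending in a success, and let $w'$ be the prefix ending in the next success. By Lemma~\ref{lem:growth}, all the blocks in between together multiply $D_w$ by at most $C_1$. Lemma~\ref{lem:halve} then gives $D_{w'}\le D_w/2$.

Put $h=\lceil\log_2(J/\delta_0)\rceil$, which is $O(\tau)$. By comparison with a binomial variable and the Chernoff bound, the first $\lceil C'\tau\rceil$ blocks contain $h$ successes with probability at least $1-e^{-\tau}$, for a large constant $C'$. These blocks exist because $\tau\le t/C$. On this event, some prefix $w$ of length $O(\tau)$ has $D_w\le\delta_0$. Lemma~\ref{lem:growth} gives $S_w\ge-CJ\tau$. Since $b_t\in\Phi_w(\Delta)$, Lemma~\ref{lem:flat}(a) gives $|g(b_t)|\ge e^{S_w}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $j$, $k$ and $F$ from Lemma~\ref{lem:span}, and fix $t$.

\paragraph{Counting cells.} Any $M\ge d$ affine functions on $\R^d$ realize at most $(eM/d)^d$ patterns $(\one[f_i>0])_i$. This follows from the Sauer--Shelah lemma, because any $d+1$ of them satisfy an affine relation that excludes one pattern.

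Regard $h_t\in\R^d$ as a variable, and run the network on all continuations of length $k$ in parallel. Partition $\R^d$ according to the outcomes of the tests made so far. On each part, all current states are affine in $h_t$, so the next round makes at most $m^kd$ affine tests. After $kL$ rounds, the number of parts is at most
\[
(em^k)^{dkL}\le\tfrac12e^\tau,\qquad\text{where }\tau=C_2Ld\log^2d
\]
and $C_2$ is a large constant. Call these parts \emph{cells}. On each cell, the outputs on all continuations of length at most $k$, before any softmax, are affine in $h_t$.

\paragraph{Each cell gives a subspace.} We form an estimate $\widehat F(h_t)$ of $F(b_t)$ by applying a fixed affine map to these outputs.

For the linear readout, let $b^w$ be the true belief after the continuation $w$. Then
\[
F_w(b_t)=\ip\one{A_{[w]}\one}\,\ip\one{A_{[w]}^{-1}b^w}.
\]
This is a linear functional of $b^w$ of norm at most $C^k$. We apply the same functional to the network's output.

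For a softmax readout, $F_{w,s}(b_t)$ equals a constant plus the logarithm of the ratio of the target probabilities of $s$ and $1$ after $w$. We replace this logarithm by the difference of the corresponding logits. All target probabilities are bounded below by a positive constant.

In either case, if the error on every continuation of length at most $k$ is at most $\varepsilon\le c$, then
\begin{equation}\label{eq:close}
\|\widehat F(h_t)-F(b_t)\|\le d^{C}\varepsilon.
\end{equation}
As $h_t$ ranges over one cell, $\widehat F(h_t)$ stays in an affine subspace of dimension at most $d$. These subspaces depend on the network and on $t$, but not on the history.

\paragraph{The belief avoids every subspace.} Let $V$ be one of the subspaces. Apply Theorem~\ref{thm:ball}, with $J=Cj$, to the function $g$ given by Lemma~\ref{lem:span}. The condition $\log J\le\tau\le t/C$ holds by the choice of $C_2$ and the assumption on $t$. We obtain
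\[
\Pr\big[\operatorname{dist}(F(b_t),V)<e^{-Cj\tau}\big]\le e^{-\tau}.
\]
By a union bound, with probability at least $1/2$ the vector $F(b_t)$ is at distance at least $e^{-Cj\tau}$ from all the subspaces. For each such history, \eqref{eq:close} shows that some continuation of length at most $k$ has error at least $e^{-C'j\tau}$. That continuation has conditional probability at least $\beta^k$. Therefore
\[
\sum_{l=1}^k\mathbb E[\mathrm{err}_{t+l}]\ge\tfrac12\beta^ke^{-C'j\tau}.
\]
Since $k=O(\log d)$ and $j\tau=O(Ld^{n/(n-1)}\log^2d)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

Let $\iota(y)=\eta'\sum_{i\le r}y_i(e_i-e_n)$, where the constant $\eta'>0$ is so small that $\|\iota(y)\|\le\eta$ for complex $y$ with $\|y\|_\infty\le2$. By Lemma~\ref{lem:geom}, there is a constant $k$ such that $\operatorname{diam}\Phi_v(\Omega)\le2^{-r-1}\eta'$ for $|v|=k$. Take a large integer $q\ge k$, and put $j=\lceil q^{1/r}\rceil$.

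\paragraph{Local coordinates.} Let $a_t$ be the belief obtained from $b_0$ by reading only the last $\min(t,q)$ observations. Define $y_t$ by $b_t=a_t+\iota(y_t)$. Then $y_t=0$ for $t\le q$, and $\|y_t\|_\infty\le C\rho^q<1$ for all $t$. For $t\ge k$, define $G_t$ by
\[
a_t+\iota(G_t(y))=\Phi_v(a_{t-k}+\iota(y)),\qquad v=o_t\cdots o_{t-k+1}.
\]
Thus $y_t=G_t(y_{t-k})$. Since $a_t\in\Phi_v(\Delta)$, each component of $G_t$ is bounded by $2^{-r-1}$ on the polydisc of radius $2$. By Cauchy's estimates, its Taylor coefficients have $\ell_1$ norm at most $1/2$. This norm is submultiplicative, so for $\alpha\ne0$,
\[
G_t(y)^\alpha=\sum_\gamma g_{t,\alpha,\gamma}\,y^\gamma\qquad\text{with}\qquad\sum_\gamma|g_{t,\alpha,\gamma}|\le\tfrac12.
\]

\paragraph{A linear update.} For $1\le|\alpha|\le j$, set $z_{t,\alpha}=0$ when $t<k$. For $t\ge k$, set
\[
z_{t,\alpha}=g_{t,\alpha,0}+\sum_{1\le|\gamma|\le j}g_{t,\alpha,\gamma}\,z_{t-k,\gamma}.
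\]
The errors $E_t=\max_\alpha|z_{t,\alpha}-y_t^\alpha|$ vanish for $t<k$ and satisfy $E_t\le\frac12\max\{E_{t-k},(C\rho^q)^{j+1}\}$ afterwards. Hence $E_t\le(C\rho^q)^{j+1}$ for all $t$.

For $t\ge1$, consider any target probability, or its logarithm, at the belief $a_t+\iota(y)$. This function of $y$ is holomorphic and uniformly bounded on the polydisc of radius $2$. Substituting $z_{t,\alpha}$ for $y^\alpha$ in its Taylor polynomial of degree $j$ gives its value at $y_t$ with error $O((C\rho^q)^{j+1})$.

\paragraph{The network.} The state holds the last $q+k$ observations in one-hot form, with zero vectors for times before the start. It also holds the last $k$ vectors $z_t$, and the output values or logits just described. The tests read the stored observations. Together with $o_t$, these determine $a_t$, $a_{t-k}$, $G_t$ and whether $t<k$. The whole update is then affine.

The width is $O(q+j^r)=O(q)$. For large $q$, the error is at most $\exp(-cq^{n/(n-1)})$. It suffices to take $q=O((\log(1/\varepsilon))^{1-1/n})$. \qed

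\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

We may assume $\delta\le1/2$. Let $p$ be a large integer and put $q=2^{\lceil\delta\log_2p\rceil}$. In this proof, multiplicative constants may depend on $\delta$, but exponents written $O(1)$ are absolute. ``Bounded depth'' means depth bounded in terms of $\delta$ alone. Each feed-forward network below has finitely many valid inputs, so a threshold gate is computed exactly by a difference of two ReLUs.

\paragraph{Floors and weighted sums.} If $0\le x<p^7$, the base-$q$ digits of $\lfloor x\rfloor$ can be extracted from the top down, with $q$ thresholds per digit. So the binary expansion of $\lfloor x\rfloor$ costs $O(q)$ neurons and bounded depth.

Now let $W=\sum_lW_lz_l\ge0$, where the $W_l$ are arbitrary fixed integers and the $z_l$ are nonnegative integers with sum at most $p^6$. Bit $i$ of $W$ is
\[
\Big\lfloor2^{-i}\sum_l(W_l\bmod2^{i+1})z_l\Big\rfloor\bmod2.
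\]
The argument of the floor is at most $2p^6$, so each bit costs $O(q)$ neurons. The same cost suffices for the binary expansion of $W\bmod\pi$, for a fixed integer $\pi\le p^3$: reduce the $W_l$ modulo $\pi$ and use $x-\pi\lfloor x/\pi\rfloor$.

\paragraph{Polynomials.} Let $Q\in\mathbb Z[X,Y]$ be fixed, of degree at most $2q$. Suppose that the valid inputs have at most $3p$ bits and give values in $[0,2^{6pq})$. We compute the bits of $Q(X,Y)$ with $O(pq^{O(1)})$ neurons and bounded depth.

Take the first $6pq$ primes $\pi$. They are at most $p^3$, and their product $\Pi$ is at least $2^{6pq}$. For each $\pi$, compute $X$ and $Y$ modulo $\pi$, and then $r_\pi=Q(X,Y)\bmod\pi$. The last step needs $(q\log p)^{O(1)}$ neurons, because iterated addition, iterated multiplication and division have threshold circuits of constant depth and polynomial size \citep{hesse2002}. With the Chinese remainder coefficients $0\le E_\pi<\Pi$,
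\[
Q(X,Y)=\sum_\pi E_\pi r_\pi-\Pi\Big\lfloor\sum_\pi\frac{E_\pi}{\Pi}r_\pi\Big\rfloor.
\]
Since $\sum_\pi r_\pi\le p^5$, the previous paragraph computes the floor and then every bit.

\paragraph{A block of updates.} Fix a constant $k$, to be chosen below. Represent a belief by the bits of a vector $Z\in\mathbb Z_{\ge0}^n$ with $2^{p-1}\le\ip\one Z\le2^p$. For a word $w$ of length $k$, compute
\[
N=\lfloor2^pA_{[w]}\rfloor Z,\qquad x=2^{-2p}\ip\one N,
\]
where the floor is entrywise. Then $x\in[c_k,1]$ for a constant $c_k>0$. Starting from $y=1$, repeat the following step $\lceil2/\delta\rceil$ times:
\[
y\leftarrow2^{-p}\Big\lfloor2^py\sum_{i<q}(1-xy)^i\Big\rfloor.
\]
Each step evaluates one polynomial of the above kind in $X=2^{2p}x$ and $Y=2^py$, and discards the lowest $3p(q-1)$ bits. It replaces the residual $\xi=1-xy$ by a number in $[\xi^q,\xi^q+2^{-p}]$. For large $p$, this is at most $\max\{\xi^{q/2},2^{1-p}\}$. The final residual therefore lies in $[0,2^{1-p}]$.

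Output $\mathcal F_w(Z)=\lfloor2^{-p}yN\rfloor$. This is again a valid representation, and $2^{-p}\mathcal F_w(Z)$ is within $O(2^{-p})$ of $A_{[w]}Z/\ip\one{A_{[w]}Z}$. The network for $\mathcal F_w$ has $O(pq^{O(1)})$ neurons, and its depth does not depend on $k$. We choose $k$ so that it can be laid out in exactly $k-1$ hidden layers, passing values forward by $x=\relu(x)-\relu(-x)$.

Define $Z_t=\lfloor2^pb_t\rfloor$ for $0\le t<k$, and $Z_t=\mathcal F_{o_{t-k+1}\cdots o_t}(Z_{t-k})$ for $t\ge k$. For $1\le t\le k$, the vector $2^{-p}Z_t$ is within $O(2^{-p})$ of $b_t$. The coordinates of all these vectors are bounded below for $t\ge1$. So each later block contracts the error in the Hilbert metric by a fixed factor and adds $O(2^{-p})$. Since also $\ip\one{Z_t}=2^p-O(1)$, we get $\|2^{-p}Z_t-b_t\|=O(2^{-p})$ uniformly in $t$.

\paragraph{The recurrent network.} Pad the observations with blanks before time $1$. At time $t$, the hidden state has three parts.
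\begin{itemize}
\item The last $k-1$ symbols, in one-hot form.
\item For each word $w$ of length $k$ and each $1\le i<k$, layer $i$ of $\mathcal F_w$ on the input $Z_{t-i}$.
\item For each possible window $w$ of $k$ symbols and each output bit, a neuron $\relu(z+a-k)$. Here $a$ counts the positions where $w$ agrees with $o_{t-k+1}\cdots o_t$. If $w$ has no blanks, $z$ is that bit of $\mathcal F_w(Z_{t-k})$. Otherwise, $z$ is that bit of the initial value determined by $w$, which is a constant.
\end{itemize}
Set $Z_t=Z_0$ for $t<0$, and let this description define $h_0$. Then every subnetwork always receives a valid input. In the third part, only the true window can be nonzero, so summing over windows gives the bits of $Z_t$. Hence every pre-activation at time $t$ is affine in $h_{t-1}$ and $e_{o_t}$, and $2^{-p}Z_t$ is a linear readout.

The width is $O(pq^{O(1)})=O(p^{1+O(\delta)})$. Take $p=\log_2(1/\varepsilon)+O_\delta(1)$ and rescale $\delta$. \qed

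\subsection{Proof of Proposition~\ref{prop:tf}}\label{app:tf}

Each position $t$ keeps its positional encoding, the flag $f_t=\one[t=0]$, and a constant number of registers. The registers at position $0$ do not depend on the input, so they can be set to any desired constants by using the flag. A ReLU feed-forward layer applies any affine map to the registers exactly. Attention performs two further operations with arbitrarily small error.

\paragraph{Copying.} As in \citet{hu2024}, give position $i$ the score $\gamma\cos(\pi(i-t+2^l)/(4T))$, where $2^l\le T$. As $\gamma\to\infty$, the head copies from position $\max(t-2^l,0)$.

\paragraph{Multiplying.} For registers $x,y$, give position $i$ the value $y_i-f_iy_0$ and the bilinear score
\[
\gamma\Big(\cos\frac{\pi(t-i)}{4T}+f_i\Big(1-\cos\frac{\pi t}{4T}\Big)\Big)+a\,x_t(1-f_i).
\]
For $t\ge1$, only $i=0$ and $i=t$ keep any weight as $\gamma\to\infty$, and the output tends to $u=y_t/(1+e^{-ax_t})$. As $a\to0$, we have $(4u-2y_t)/a\to x_ty_t$.

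There are finitely many input sequences, and the exact operations are locally Lipschitz. We can therefore choose $a$ and $\gamma$ layer by layer to make the total error as small as we wish. It remains to describe an exact computation.

\paragraph{The computation.} Let $|M|$ denote the sum of the entries of $M$. Start with $M_t=A_{o_t}/|A_{o_t}|$ and $M_0=I/n$. For $l=0,\dots,\lceil\log_2T\rceil-1$, replace $M_t$ by $M_tM_{\max(t-2^l,0)}$ and rescale it as follows.

Each matrix $M$ that occurs has all column sums at least $|M|/(n\kappa)$. So if both factors have sum in $[1/2,1]$, their product has sum in $[c,1]$. The map $M\mapsto(2-|M|)M$ squares $1-|M|$, and a constant number of applications returns the sum to $[1/2,1]$.

At the end, $M_tb_0$ is a multiple of $b_t$ with sum in $[c,1]$. Applying the same map $O(\log T)$ times to this vector brings it within $e^{-T}/2$ of $b_t$. The computation uses $O(\log T)$ layers, each with a constant number of products per position. \qed

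\end{document}
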